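\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath}
\usepackage{amssymb}

\newcommand{\edge}{\longrightarrow}
\newcommand{\thin}{\stackrel{1}{\longrightarrow}}
\newcommand{\nx}{{\bf N}}

\begin{document}

\title{Logic of Knowledge and Intransitive Time $LTK_r$, Admissible Rules, a Short Proof of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissible Rules of $LTK_r$, a Short Proof of Decidability}
\institute{}

\maketitle

\begin{abstract}
This paper concerns the logic $LTK_r$, whose frames are linear chains of multi-agent clusters with a reflexive intransitive time relation. Lukyanchuk and Rybakov showed that admissibility of inference rules in $LTK_r$ is decidable. We give a short self-contained proof of their theorem, which uses neither normal forms of rules nor $n$-characterizing models. To an arbitrary rule we attach a finite computable graph on sets of its subformulas. Admissibility turns out to be a reachability property of this graph, and one explicit substitution proves the harder direction. We also recover their $SP$-frame criterion with an explicit size bound. Its last side condition needs an exception for rules refuted in a one-world model.
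\end{abstract}

\noindent{\bf Keywords:} Temporal logic, Logic of knowledge, Intransitive time, Admissible rules, Decision algorithms

\section{Introduction}

An inference rule is admissible in a logic if every substitution that turns its premises into theorems also turns its conclusion into a theorem. The notion goes back to Lorenzen (\cite{lor}). Since the definition quantifies over all substitutions, an algorithm for theorems does not by itself give an algorithm for rules. Friedman asked for such an algorithm for intuitionistic logic (\cite{frid}), and Rybakov found one (\cite{ryb84}). His method rests on reduced normal forms of rules and on $n$-characterizing models, and it applies to many modal logics (\cite{ryb97}). Ghilardi later developed a second approach, through unification (\cite{ghi}).

The logic $LTK_r$ describes the knowledge of several agents in discrete linear time, where each moment sees only itself and the next moment. Lukyanchuk proved that it is decidable (\cite{luk}). Its decidability w.r.t.\ admissible rules is due to Lukyanchuk and Rybakov (\cite{lr14}; see also their journal article \cite{lr15}). The route outlined in \cite{lr14} is to put the rule in reduced normal form, to build an infinite $n$-characterizing model, and to use definable valuations to relate it to finite frames of a special shape, the $SP$-frames, whose size is then bounded.

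In this paper we prove the same theorem directly, for the rule as it is given. Of each moment of time we record only the {\em profile}, the set of subformulas of the rule that hold throughout its cluster. A profile is determined by the present cluster and the next profile, so models of the premise give paths in a finite graph. Given a suitable path, we define a substitution that keeps the valuation wherever a model follows a final part of that path, and assigns constant values on all other clusters. This substitution reads only profiles, so we never have to describe individual worlds or the inner structure of clusters by formulas. The algorithm is a graph search and needs no separate bound on the length of models. The whole proof consists of four elementary lemmas (Section~3) and Theorem~\ref{crit} (Section~4). Section~5, which the proof does not use, derives the $SP$-frame criterion.

Several ideas are borrowed. The shape of our criterion, a path ending in a loop and supplied with tails of single worlds, is that of the $SP$-frames of \cite{lr14}. Lemma~\ref{small} is the usual filtration (cf.\ \cite{brv}). Substitutions that keep a valuation where some condition holds and overwrite it elsewhere go back to L\"owenheim and are central in \cite{ghi}. For logics of a next-time operator, substitutions have been studied as maps on finite words by Balbiani, Gencer, Rostamigiv and Tinchev (\cite{bgrt}), and through de Bruijn graphs by van Gool and Marti (see \cite{vg}). Filling the gaps of a partially defined map by paths through a periodic point is familiar in symbolic dynamics from Boyle's extension lemma (\cite{boy}). No result of these works is assumed below.

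\section{Preliminary Definitions and Notation}

Formulas are built from propositional letters by the Boolean operations and the modal operations $\Box_T,\Box_\sim,\Box_1,\dots,\Box_k$. Each $\Diamond$ abbreviates the corresponding $\neg\Box\neg$.

A {\em cluster} is a nonempty set of worlds together with equivalence relations $R_1,\dots,R_k$ and a valuation of the letters. A {\em model} is an infinite sequence $M=C_0C_1C_2\dots$ of clusters, repeated clusters being taken as disjoint copies.

\begin{definition}
Letters and Boolean operations are evaluated as usual. At a world $w\in C_n$ of $M$:
\begin{itemize}
\item $\Box_i\alpha$ is true iff $\alpha$ is true at all $z\in C_n$ with $wR_iz$;
\item $\Box_\sim\alpha$ is true iff $\alpha$ is true throughout $C_n$;
\item $\Box_T\alpha$ is true iff $\alpha$ is true throughout $C_n$ and $C_{n+1}$.
\end{itemize}
The logic $LTK_r$ consists of the formulas true at all worlds of all models.
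\end{definition}

The definition in \cite{lr14} also allows finite chains $C_0\dots C_L$, in which the last cluster sees only itself. This gives the same logic: by induction on formulas, such a chain and the model $C_0\dots C_LC_LC_L\dots$ agree at corresponding worlds.

The {\em time degree} of a formula is the nesting depth of $\Box_T$ in it. If it is at most $t$, then, again by induction, the truth of the formula at worlds of $C_n$ depends only on the clusters $C_n,\dots,C_{n+t}$.

For a substitution $\sigma$, let $M^\sigma$ have the worlds and relations of $M$, with each letter $x$ true exactly where $\sigma(x)$ is true in $M$. Then for all $\alpha$ and $w$
\begin{equation}\label{sub}
(M^\sigma,w)\models\alpha\quad\Longleftrightarrow\quad (M,w)\models\sigma(\alpha).
\end{equation}
In particular, $LTK_r$ is closed under substitutions.

The premises of a rule can be replaced by their conjunction, so we write rules as $r=\varphi/\psi$. The rule $r$ is {\em admissible} if $\sigma(\varphi)\in LTK_r$ implies $\sigma(\psi)\in LTK_r$ for every substitution $\sigma$.

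\section{Construction of the Graph $G(r)$}

Fix a rule $r=\varphi/\psi$. Let $\Sigma$ be the set of all subformulas of $\varphi$ and $\psi$, and let $N:=2^{|\Sigma|}$. The {\em profile} of a model $M=C_0C_1\dots$ at the moment $n$ is
$$P_n:=\{\alpha\in\Sigma\mid \alpha\mbox{ is true in $M$ throughout }C_n\}.$$

Given a cluster $C$ and a set $Y\subseteq\Sigma$, we can evaluate the formulas of $\Sigma$ in $C$ as if the next profile were $Y$. Namely, truth {\em in $(C,Y)$} is defined by the usual clauses, except that $\Box_T\beta$ is true iff $\beta$ is true throughout $(C,Y)$ and $\beta\in Y$. Put
$$C(Y):=\{\alpha\in\Sigma\mid\alpha\mbox{ is true throughout }(C,Y)\}.$$

\begin{definition}
The vertices of $G(r)$ are the subsets of $\Sigma$ that contain $\varphi$. There is an edge $X\edge Y$ if $X=C(Y)$ for some cluster $C$. The edge is {\em thin}, written $X\thin Y$, if $C$ can be chosen with only one world.
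\end{definition}

\begin{lemma}\label{glue}
Sets $Q_0,Q_1,\ldots\subseteq\Sigma$ are the profiles of $M=C_0C_1\dots$ if and only if $Q_n=C_n(Q_{n+1})$ for all $n$. In that case each formula of $\Sigma$ has the same truth value at $w\in C_n$ in $M$ as in $(C_n,Q_{n+1})$.
\end{lemma}

\begin{proof}
Assume either side of the equivalence. We prove the last assertion by induction on the formula, for all $n$ at once. The two evaluations differ only in the clause for $\Box_T\beta$. There we need to know that $\beta\in Q_{n+1}$ iff $\beta$ is true in $M$ throughout $C_{n+1}$. If $Q_{n+1}$ is the profile, this is its definition. If $Q_{n+1}=C_{n+1}(Q_{n+2})$, it follows from the induction hypothesis for $\beta$.

The assertion just proved gives $P_n=C_n(Q_{n+1})$ for all $n$. So each side of the equivalence implies the other. \qed
\end{proof}

Thin edges matter because they can be realized on a cluster of any shape.

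\begin{lemma}\label{const}
Let $X\thin Y$, and let $C$ be a cluster in which each letter $x\in\Sigma$ is true everywhere if $x\in X$ and nowhere otherwise. Then $C(Y)=X$.
\end{lemma}

\begin{proof}
Let $X=O(Y)$, where $O$ has one world. Each letter of $\Sigma$ has at every world of $C$ the value that it has in $O$. Since all relations are reflexive, induction extends this to all formulas of $\Sigma$, evaluated in $(C,Y)$ and $(O,Y)$. \qed
\end{proof}

The {\em type} of a world in $(C,Y)$ is the set of formulas of $\Sigma$ true at it.

\begin{lemma}\label{small}
For every cluster $C$ and every $Y\subseteq\Sigma$ there is a cluster $D$ such that $D(Y)=C(Y)$ and distinct worlds have distinct types in $(D,Y)$. In particular, $D$ has at most $N$ worlds.
\end{lemma}

\begin{proof}
The worlds of $D$ are the types $\tau(w)$ of the worlds $w$ of $(C,Y)$. A letter is true at $u\in D$ iff it belongs to $u$, and $uR_iv$ iff $u$ and $v$ contain the same formulas of the form $\Box_i\beta$. It suffices to show, by induction on $\alpha\in\Sigma$, that $\alpha$ is true at $u$ in $(D,Y)$ iff $\alpha\in u$.

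Letters and Boolean operations are immediate. So are $\Box_\sim\beta$ and $\Box_T\beta$, since by the induction hypothesis $\beta$ is true throughout $(D,Y)$ iff it is true throughout $(C,Y)$. If $\Box_i\beta\in u$ and $uR_iv$, then $\Box_i\beta\in v$, and so $\beta\in v$ by reflexivity in $C$. If $\Box_i\beta\notin\tau(w)$, take $z\in C$ with $wR_iz$ and $\beta\notin\tau(z)$. As $R_i$ is an equivalence on $C$, we have $\tau(w)R_i\tau(z)$, so $\Box_i\beta$ is false at $\tau(w)$. \qed
\end{proof}

\begin{lemma}\label{def}
Let $S$ be a set of $(h+1)$-tuples of subsets of $\Sigma$. There is a formula which, in every model and for every $n$, is true at a world of $C_n$ iff $(P_n,\dots,P_{n+h})\in S$.
\end{lemma}

\begin{proof}
The formula
$\chi_X:=\bigwedge_{\alpha\in X}\Box_\sim\alpha\wedge\bigwedge_{\alpha\in\Sigma\setminus X}\neg\Box_\sim\alpha$
says that the present profile is $X$. Put
$$\nx\beta:=\Box_T\beta\vee(\neg\beta\wedge\Diamond_T\beta).$$
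If $\beta$ has a constant value on each cluster, then $\nx\beta$ has on $C_n$ the value that $\beta$ has on $C_{n+1}$. Indeed, $\nx\beta$ reduces to $\Box_T\beta$ when $\beta$ is true on $C_n$, and to $\Diamond_T\beta$ when $\beta$ is false there. So we may take
$\bigvee_{(Y_0,\dots,Y_h)\in S}\bigwedge_{s=0}^{h}\nx^s\chi_{Y_s}$. \qed
\end{proof}

\section{Decidability of the admissibility problem}

\begin{definition}
A {\em witness} for $r$ is a path $X_0\edge\cdots\edge X_d=A$ in $G(r)$, with $d\ge0$, such that

1) $\psi\notin X_0$;

2) $A\thin A$;

3) every $X_j$ can be reached from $A$ by a path of thin edges.
\end{definition}

\begin{theorem}\label{crit}
A rule $r$ is not admissible in $LTK_r$ if and only if it has a witness.
\end{theorem}

\begin{proof}
{\em Necessity.} Let $\sigma(\varphi)\in LTK_r$ and $\sigma(\psi)\notin LTK_r$, and let $t$ bound the time degrees of all $\sigma(\alpha)$, $\alpha\in\Sigma$. For any model $M=C_0C_1\dots$, the profiles of $M^\sigma$ contain $\varphi$ by (\ref{sub}). By Lemma~\ref{glue} they form a path in $G(r)$, and the edge from moment $n$ to moment $n+1$ is thin whenever $C_n$ has one world. Also by (\ref{sub}), the profile of $M^\sigma$ at $n$ is a function $g(C_n,\dots,C_{n+t})$ of these $t+1$ clusters alone.

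Fix a one-world cluster $O$ and put $A:=g(O,\dots,O)$. The model $OOO\dots$ shows that $A\thin A$. Now take a model $M$ refuting $\sigma(\psi)$. Dropping initial clusters, we may assume that $\sigma(\psi)$ fails in $C_0$. It still fails there if we replace all clusters after $C_t$ by $O$, and we do so. The profiles of $M^\sigma$ then begin with a path
$$X_0\edge\cdots\edge X_{t+1}=A,\qquad\psi\notin X_0.$$
For each $j$, let $M_j$ consist of $t+1$ copies of $O$ followed by $C_jC_{j+1}\dots$. The profile of $M_j^\sigma$ is $A$ at moment $0$ and $X_j$ at moment $t+1$, and the edges in between are thin. So the path is a witness.

\medskip
{\em Sufficiency.} Let $X_0\edge\cdots\edge X_d=A$ be a witness, and let $U$ be the set of vertices reachable from $A$ by thin edges. Put $f(A):=A$. For any other $Y\in U$, let $f(Y)$ be the vertex preceding $Y$ on some shortest thin path from $A$. Then $f$ maps $U$ into $U$, and for all $Y\in U$
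\begin{equation}\label{back}
f(Y)\thin Y,\qquad f^s(Y)=A\quad\mbox{whenever }s\ge N.
\end{equation}

{\it Step 1: the substitution.} Let $M=C_0C_1\dots$ be any model, with profiles $P_n$. Call a moment $n$ {\em kept} if the sequence $P_nP_{n+1}\dots$ begins with one of the words
$$X_jX_{j+1}\dots X_d\underbrace{A\dots A}_{N}\qquad(0\le j\le d).$$
The profile at a kept moment lies in $U$, so we can define
$$Q_n:=\begin{cases}
f^s(P_{n+s})&\mbox{if $n+s$ is the first kept moment $\ge n$,}\\
A&\mbox{if there is no kept moment $\ge n$.}
\end{cases}$$
By (\ref{back}), $Q_n=A$ unless one of $n,\dots,n+N-1$ is kept. Hence $Q_n$ is a fixed function of $P_n,\dots,P_{n+d+2N}$. Lemma~\ref{def} therefore gives formulas $\kappa$ and $\lambda_x$, independent of $M$ and $n$, which say at the worlds of $C_n$ that $n$ is kept and that $x\in Q_n$, respectively. For the letters $x\in\Sigma$ put
$$\sigma(x):=(\kappa\wedge x)\vee(\neg\kappa\wedge\lambda_x).$$

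{\it Step 2: the profiles of $M^\sigma$ are the sets $Q_n$.} Write $M^\sigma=D_0D_1\dots$. By Lemma~\ref{glue} we have to check that $Q_n=D_n(Q_{n+1})$.

Suppose that $n$ is not kept. Then $Q_n=f(Q_{n+1})$, so $Q_n\thin Q_{n+1}$. Each letter $x\in\Sigma$ is true everywhere in $D_n$ if $x\in Q_n$ and nowhere otherwise. So Lemma~\ref{const} gives the equality.

Suppose that $n$ is kept, so that $Q_n=P_n$. We claim that also $Q_{n+1}=P_{n+1}$. If the word read at $n$ has $j<d$, this holds because $n+1$ is kept. If $j=d$, then $P_{n+1}=\dots=P_{n+N}=A$. Now $Q_{n+1}$ is either $A$ or of the form $f^s(P_{n+1+s})$. The latter equals $f^s(A)=A$ when $s<N$, and equals $A$ by (\ref{back}) when $s\ge N$. This proves the claim. Since $D_n$ and $C_n$ agree on the letters of $\Sigma$, Lemma~\ref{glue} for $M$ gives
$$D_n(Q_{n+1})=C_n(P_{n+1})=P_n=Q_n.$$

{\it Step 3: $\sigma$ refutes admissibility.} Every $Q_n$ is a vertex and so contains $\varphi$. As $M$ was arbitrary, (\ref{sub}) gives $\sigma(\varphi)\in LTK_r$. Next, choose a cluster for each edge of the infinite path $X_0\dots X_dAAA\dots$. By Lemma~\ref{glue}, these clusters form a model $M$ whose profiles are the vertices of that path. In this model the moment $0$ is kept, so $Q_0=X_0$ and $\psi\notin Q_0$. Thus $\psi$ fails in $M^\sigma$, and $\sigma(\psi)\notin LTK_r$. \qed
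\end{proof}

The theorem of Lukyanchuk and Rybakov now follows.

\begin{theorem}\label{main}
There is an algorithm deciding whether an arbitrary inference rule is admissible in $LTK_r$. The set of theorems of $LTK_r$ is decidable as well.
\end{theorem}

\begin{proof}
By Lemma~\ref{small}, the edges and the thin edges of $G(r)$ can be found by inspecting the clusters with at most $N$ worlds. Only the letters of $\Sigma$ matter, so there are finitely many clusters to inspect. For each vertex $A$ with $A\thin A$, compute the set $U$ of vertices reachable from $A$ by thin edges. Then test whether some vertex of $U$ not containing $\psi$ has a path to $A$ inside $U$. By Theorem~\ref{crit}, $r$ is admissible iff all these tests fail. Finally, $\psi\in LTK_r$ iff the rule $\top/\psi$ is admissible. \qed
\end{proof}

\section{The criterion in terms of $SP$-frames}

We now translate Theorem~\ref{crit} into the terms of \cite[Theorem~2]{lr14}. The comparison refers only to the formulation given in that preprint.

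A rule is in {\em reduced normal form} if it is $\bigvee_j\theta_j/x_0$, where each $\theta_j$ is the conjunction, over all letters $x$ of the rule, of the formulas $x$, $\Diamond_Tx$, $\Diamond_\sim x$, $\Diamond_1x,\dots,\Diamond_kx$, each taken with or without negation. For such a rule, two worlds satisfying the same $\theta_j$ agree on all of $\Sigma$.

An {\em $SP$-model}, that is, an $SP$-frame with a valuation, consists of finite clusters $C_0,\dots,C_d$ and of one-world clusters $@$ and $w^i_1,\dots,w^i_{J_i}$, where $0\le i\le d$ and $J_i\ge2$. Every cluster has one successor, as follows:
$$C_0\mapsto\cdots\mapsto C_d\mapsto @\mapsto @,\qquad
w^i_1\mapsto\cdots\mapsto w^i_{J_i}\mapsto C_i.$$
The operation $\Box_T$ ranges over the present cluster and its successor. Thus truth in a cluster is computed in the model obtained by following successors, and Lemma~\ref{glue} applies to these models. A model {\em refutes} a rule if the premise is true everywhere in it and the conclusion is not.

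\begin{theorem}\label{sp}
A rule $r=\bigvee_j\theta_j/x_0$ in reduced normal form is not admissible in $LTK_r$ if and only if there is an $SP$-model with at most $2N^2+N+1$ worlds in which

1) $x_0$ is false at some world;

2) $\bigvee_j\theta_j$ is true at all worlds;

3) one disjunct $\theta_a$ is true at $@$ and at all $w^i_1$ and $w^i_2$;

4) distinct worlds of $C_d$ satisfy distinct disjuncts.

\noindent If no one-world model refutes $r$, one may also require that

5) $C_d$ and $@$, with their valuations of the letters of $r$, are not isomorphic.
\end{theorem}

\begin{proof}
Take an $SP$-model with 1)--3), and let $A$ be the profile of $@$. By 2) and Lemma~\ref{glue}, all profiles are vertices of $G(r)$, and each step to a successor gives an edge. This edge is thin when the step leaves a one-world cluster. In particular $A\thin A$. By 3), every $w^i_1$ has profile $A$, so all profiles are reachable from $A$ by thin edges. Following successors from a cluster where $x_0$ fails up to $@$, we obtain a witness. So $r$ is not admissible.

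Conversely, let $r$ be non-admissible. It has a witness with at least one edge, since the loop at $A$ can be appended. Take a shortest such witness $X_0\edge\cdots\edge X_{d+1}=A$. Then $X_0,\dots,X_d$ are distinct, so $d+1\le N$. Choose clusters $C_i$ with $C_i(X_{i+1})=X_i$ as in Lemma~\ref{small}, and a one-world cluster $@$ with $@(A)=A$. For each $i\le d$, go twice round the loop at $A$ and then along a shortest thin path to $X_i$. This takes at most $N+1$ thin edges. Let $w^i_1,\dots,w^i_{J_i}$ be one-world clusters realizing them.

The resulting $SP$-model has at most $N(2N+1)+1$ worlds, and by Lemma~\ref{glue} its clusters have the intended profiles. This gives 1) and 2). It also gives 3), because the one-world clusters $@$, $w^i_1$, $w^i_2$ all have profile $A$. The worlds of $C_d$ have distinct types, which gives 4). Finally, suppose that $C_d$ is isomorphic to $@$. Then $X_d=@(A)=A$, so $d=0$ by minimality. Hence $x_0\notin A$, and the one-world model $@$ refutes $r$. \qed
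\end{proof}

\begin{remark}
In \cite[Theorem~2]{lr14} condition 5) appears without a proviso, but one is needed. Consider the rule
$$\neg x_0\wedge\neg\Diamond_Tx_0\wedge\neg\Diamond_\sim x_0\wedge\neg\Diamond_1x_0\wedge\dots\wedge\neg\Diamond_kx_0\ \big/\ x_0.$$
Substituting $\bot$ for $x_0$ shows that it is not admissible. Its premise has a single disjunct, so 2) and 4) force $C_d$ to have one world. By 2), $x_0$ is false both there and at $@$, so 5) fails. This exception has no bearing on Theorem~\ref{main}, which holds for all rules.
\end{remark}

\end{document}
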